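\documentclass[preprint]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{example}{Example}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}
\title{On the largest finite delay of a code with bounded number and total length of code words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many letters of a message may be needed to recognize its first code word, when the code is known to have finite delay. For such a code with $m\geq 2$ code words of total length $S$, we prove that the delay is at most $34\min\{m^2S,\,m^{1/3}S^{5/3},\,S^{11/6}\}$. For all $S\geq m\geq 2$, we construct a binary code with finite delay, at most $m$ code words and total length at most $S$, which attains this bound up to an absolute constant factor. In particular, the largest finite delay grows linearly with the total length when the number of code words is bounded, and it has order $S^{11/6}$ when this number is unrestricted.
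\end{abstract}

\end{frontmatter}

\section{Definitions and the statement of the results}

We use the terminology of Woryna~\cite{W1}. A {\it code} over an alphabet of $n\geq 2$ letters is a sequence $C=(v_1,\ldots,v_m)$ of {\it code words}. We always assume that $m\geq 2$ and that the code words are non-empty. Their lengths form the sequence $L=(a_1,\ldots,a_m)$, and the number
$$
S:=a_1+\ldots+a_m
$$
is the {\it total length} of $C$. We call a finite word {\it ambiguous} if it is a common prefix of two infinite products
$$
v_{i_1}v_{i_2}v_{i_3}\ldots,\qquad v_{j_1}v_{j_2}v_{j_3}\ldots
$$
with $i_1\neq j_1$. The code has {\it finite delay} if there are only finitely many ambiguous words. Its {\it delay} $d(C)$ is then the least $t$ such that no word of length $t$ is ambiguous. This is the number of letters of a message which, in the worst case, must be read before its first code word is known. By K\"onig's lemma, $C$ has finite delay exactly when two infinite products as above are never equal (cf.\ Proposition~6.1.9 in~\cite{L2}). Such a code is uniquely decodable, that is, no finite word has two factorizations into its code words. The set of codes with finite delay and with the sequence of lengths $L$ is denoted by $FD_n(L)$.

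\begin{example}\label{ex}
Let $S\geq 2$ and $C=(0,0^{S-2}1)$. Every infinite product of code words begins with $0^{S-2}$. Its next letter is $0$ if the first factor is $0$, and it is $1$ otherwise. Hence $C$ has total length $S$ and $d(C)=S-1$.
\end{example}

Woryna~\cite{W1} found all sequences $L$ for which unique decodability forces finite delay. Among the sequences admitting a uniquely decodable code, these are the ones with at most two elements and, up to order, the sequences $(a,\ldots,a,b)$ with $a\mid b$. In the latter case his proof gives $d(C)\leq b$. His subsequent papers~\cite{W2,W3} concern the proportion of prefix codes. For the remaining sequences the delay may be infinite, and it is natural to ask how large it can be when it is finite.

Bounds linear in $S$ are known for special classes. If $m=2$, then a variant of the Fine--Wilf theorem gives $d(C)\leq a_1+a_2-\gcd(a_1,a_2)$ (see Section~2.3 in~\cite{Sh}). The work of Ehrenfeucht and Rozenberg~\cite{ER} gives a linear bound for elementary codes, that is, for codes whose words cannot all be factorized over a set of fewer than $m$ words. For an arbitrary code with finite delay one has the argument behind the classical tests (\cite{SP,Le,Ev}): no suffix of a code word can be left over twice when two factorizations are compared. It yields $d(C)=O(S\max_i a_i)$, which can be quadratic in $S$ even for $m=3$. We do not know of a better general bound in the literature. In the related problem of the shortest word with two factorizations, measured against the size of an automaton, the quadratic order is the correct one (\cite{BRS}).

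In this paper we determine the order of the largest finite delay as a function of both $m$ and $S$. Let us put
$$
\Phi(m,S):=\min\{m^2S,\;m^{1/3}S^{5/3},\;S^{11/6}\}.
$$
The minimum is equal to the first term for $m\leq S^{2/5}$, to the second for $S^{2/5}\leq m\leq S^{1/2}$, and to the third for $m\geq S^{1/2}$. With the help of the critical factorization theorem, we obtain the following upper bound.

\begin{theorem}\label{t1}
Let $L$ be a sequence of $m\geq 2$ natural numbers with the sum $S$. Then for every $n\geq 2$ and every $C\in FD_n(L)$ we have
$$
d(C)\leq 34\,\Phi(m,S).
$$
\end{theorem}

For the lower bound, we construct codes in which two competing factorizations of one word jointly operate a counter. They show that Theorem~\ref{t1} has the right order in all three ranges.

\begin{theorem}\label{t2}
There is an absolute constant $c_0>0$ such that for all integers $n\geq 2$ and $S\geq m\geq 2$ there exist a sequence $L$, with at most $m$ elements and with the sum at most $S$, and a code $C\in FD_n(L)$ satisfying
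$$
d(C)\geq c_0\,\Phi(m,S).
$$
\end{theorem}

Taking $m=S$ and $S=m^3$ in Theorem~\ref{t2}, and comparing with Theorem~\ref{t1}, we get the following statement. The implied constants in it are absolute.

\begin{theorem}\label{t3}
Among the codes with finite delay over an alphabet of $n\geq 2$ letters:
\begin{itemize}
\item[(i)] the largest delay of a code of total length at most $S$ is $\Theta(S^{11/6})$,
\item[(ii)] the supremum of the ratio of the delay to the total length, taken over the codes with at most $m$ code words, is $\Theta(m^2)$.
\end{itemize}
\end{theorem}

\section{The two factorizations of an ambiguous word}\label{s2}

For a word $v=v(1)\ldots v(|v|)$ and an interval $I=[s,e]\subseteq[0,|v|]$ with integer ends, we write $v[I]=v[s,e]:=v(s+1)\ldots v(e)$ and $|I|:=e-s$. We say that $I$ {\it covers} the positions $s+1,\ldots,e$.

Let $\pi(v)$ be the smallest period of a non-empty word $v$. The prefix of $v$ of length $\pi(v)$ is primitive, so its $\pi(v)$ cyclic shifts are pairwise different. We call the set of these shifts the {\it root} of $v$. We need three standard facts.
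\begin{itemize}
\item[(P1)] Every factor of $v$ of length at least $2\pi(v)$ has the same smallest period and the same root as $v$.
\item[(P2)] The distance between two occurrences in $v$ of a word of length at least $\pi(v)$ is divisible by $\pi(v)$.
\item[(P3)] The words with a given root $R$ have altogether at most $|R|$ different factors of each length.
\end{itemize}
The last two are immediate. The first follows from the theorem of Fine and Wilf~\cite{FW}, by which a word with periods $k$, $k'$ and of length at least $k+k'$ has the period $\gcd(k,k')$.

We also use the critical factorization theorem (\cite{CV,Du}, see Chapter~8 in~\cite{L1}). It states that for every word $v$ with $|v|\geq 2$ there is an integer $0<c<|v|$, called a {\it critical point}, with the following property: if $k\geq 1$ and
$$
v(t)=v(t+k)\quad\mbox{for all $t$ with}\quad c-k<t\leq c,\;\;1\leq t\leq |v|-k,
$$
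then $k\geq\pi(v)$.

For the rest of this section we fix a code $C\in FD_n(L)$, an ambiguous word $u$, and two infinite products of code words which begin with $u$ and have different first factors. We refer to these products as the two {\it sides}. The factors of each side divide $[0,\infty)$ into intervals, which we call {\it blocks}. Each block is {\it labelled} by the corresponding code word, and the ends of the blocks are the {\it cuts} of that side. Blocks and cuts of different sides are called {\it opposite}. A block is {\it complete} if it is contained in $[0,|u|]$.

Since $C$ is uniquely decodable, the two sides have no common cut in $(0,|u|]$. If a cut $t$ lies in the interior of a complete opposite block $[s,e]$, then we call $u[t,e]$ the {\it remainder} at $t$. The next lemma is the classical observation mentioned in the previous section.

\begin{lemma}\label{l1}
The remainders at different cuts are different words. In particular, for a code word $v$ and an integer $0<k<|v|$, at most one complete block labelled by $v$ has an opposite cut at distance $k$ to the right of its left end.
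\end{lemma}
\begin{proof}
Suppose that the cuts $t<t'$ have the same remainder $x$, and put $e:=t+|x|$, $e':=t'+|x|$. The words $u[0,t]$ and $u[0,e]=u[0,t]x$ are non-empty products of code words with different first factors.

If $t$ and $t'$ belong to the same side, then $y:=u[t,t']$ and $y':=u[e,e']$ are non-empty products of code words. We have $yx=xy'$, and hence $y^\omega=x(y')^\omega$.

If $t$ and $t'$ belong to different sides, then $t'\geq e$, and the words $y:=u[e,t']$ and $y':=u[t,e']=xyx$ are products of code words, the first one possibly empty. In this case $(y'y)^\omega=x(yy')^\omega$.

In both cases, multiplying on the left by $u[0,t]$, we get two equal infinite products with different first factors, which is impossible.\qed
\end{proof}

We now estimate how often the opposite side can cut a given part of a code word. The idea of looking at the word which covers a critical point comes from the known bound on the number of disjoint interpretations of a word (Chapter~8 in~\cite{L1}). We need a version with no assumption on the size of the period. Let us put
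$$
\mu:=\min\{m,\sqrt S\}.
$$

\begin{lemma}\label{l2}
Let $v$ be a code word and $\pi:=\pi(v)$. Let $J\subseteq[0,|v|]$ be an interval with integer ends such that $J=[0,|v|]$ or $|J|\geq 2\pi$. Let $N$ be the number of complete blocks $[s,s+|v|]$, on both sides together, which are labelled by $v$ and have an opposite cut in the interior of $s+J$. Then
\begin{itemize}
\item[(i)] $N\leq S/\pi+3\mu$,
\item[(ii)] $N\leq 5\mu$, provided that $|J|\leq 2\pi$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $J=[g,h]$. We can assume that $|J|\geq 2$, since otherwise $N=0$. By (P1), the word $v[J]$ has the smallest period $\pi$. Choose $g<c<h$ so that $c-g$ is a critical point of $v[J]$.

For each of the $N$ blocks $[s,s+|v|]$, consider the opposite block covering the position $s+c+1$. If its label is $v_j$, then it has the form $[s+r,s+r+a_j]$ with
$$
r\leq c<r+a_j.
$$
We call the pair $(j,r)$ the {\it type} of the block $[s,s+|v|]$. At least one of the numbers $r$, $r+a_j$ lies in $(g,h)$, for otherwise the opposite block would contain $s+J$. We call the smallest such number the {\it mark}. By Lemma~\ref{l1}, our $N$ blocks have pairwise different marks, and hence pairwise different types.

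Suppose that the types $(j,r)$ and $(j,r+k)$ both occur, where $k\geq 1$. Let $c-k<t\leq c$ and $g<t\leq h-k$. Then $r<t<r+a_j$, and the two blocks give, respectively,
$$
v(t)=v_j(t-r),\qquad v(t+k)=v_j(t-r).
$$
By the choice of $c$, we get $k\geq\pi$. Thus, for a fixed $j$, any two occurring values of $r$ differ by at least $\pi$. They lie in $(c-a_j,c]$, so there are at most $a_j/\pi+1$ of them. Each of them satisfies $r\in(g,c]$ or $r+a_j\in(c,h)$. Hence, if $|J|\leq 2\pi$, their number is at most
$$
\left\lceil\frac{c-g}{\pi}\right\rceil+\left\lceil\frac{h-c-1}{\pi}\right\rceil\leq 3.
$$

If $m\leq\sqrt S$, then both claims follow by summing over $j$. Let $m>\sqrt S$. A block of type $(j,r)$ has its mark in $(c-a_j,c+a_j]$, so at most $2\sqrt S$ blocks have a type with $a_j\leq\sqrt S$. There are at most $\sqrt S$ other indices $j$. Summing over them, we obtain $N\leq 2\sqrt S+S/\pi+\sqrt S$ in general, and $N\leq 2\sqrt S+3\sqrt S$ if $|J|\leq 2\pi$.\qed
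\end{proof}

\section{The codes with a long finite delay}\label{s3}

In this section we construct the codes needed for Theorem~\ref{t2}. Their properties are collected in the following lemma, whose proof occupies the two subsections below.

\begin{lemma}\label{l3}
For all integers $2\leq p\leq q\leq p^2$ and $K\geq p$ there is a binary code with at most $5pq$ code words and of total length at most $154Kp^3q$, whose delay is finite and greater than $8Kp^6q^2$.
\end{lemma}

The long ambiguous word will consist of periodic segments separated by markers. At a marker, one factorization holds a number $x<pq$ and the other holds a number $y<p^2$. Along a segment, the first factorization always passes through the same long code word $V$, and the pair $(x,y)$ is remembered by the position of the opposite cuts in $V$. Each marker advances the pair by one step. So the word $V$ is used $p^3q$ times, after which the ambiguity must end.

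\subsection{The definition of the code}

We first work over the four letters $0,1,\sharp,\flat$, the last two of which are called {\it markers}. Put
$$
P:=2p+3,\qquad Q:=p^2q,\qquad z:=0^P1^P.
$$
For $0<k<2P$ we write $z=\lambda_k\rho_k$, where $|\lambda_k|=k$. For $0\leq i,j<p$ let
$$
\alpha_i:=1+i,\qquad \beta_i:=p+1+i,\qquad \gamma_j:=P+1+j.
$$
The numbers $\alpha_i$, $\beta_i$, $P-2$, $P-1$ are pairwise different and smaller than $P$, while $P<\gamma_j<2P$. We define
\begin{align*}
F_i&:=\rho_{\alpha_i}\,z^{pqi}\,\lambda_{P-2},& V&:=\rho_{P-2}\,z^{KQ+pq-q-3}\,\lambda_{P-1},\\
G_i&:=\rho_{P-1}\,z^{pq(p-i)}\,\lambda_{\beta_i},& Z_j&:=\rho_{\gamma_j}\,z^{Q-1}\,\lambda_{\gamma_j}.
\end{align*}
Any integers $0\leq x<pq$ and $0\leq y<p^2$ can be uniquely written as $x=iq+g$ and $y=jp+h$, where $0\leq g<q$ and $0\leq i,j,h<p$. We put
\begin{align*}
T_x&:=z^{g}\lambda_{\alpha_i},& H_x&:=\rho_{\beta_i}z^{q-g},\\
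T'_y&:=z^{qh}\lambda_{\gamma_j},& H'_y&:=\rho_{\gamma_j}z^{q(p-h)}.
\end{align*}
The code $C$ consists of the words {\it of the first kind}
$$
\sharp T_0,\quad V,\quad F_i,\;G_i\;\;(0\leq i<p),\quad H_x\sharp T_{x+1}\;\;(0\leq x<pq-1),\quad H_{pq-1}\flat T_0,
$$
and of the words {\it of the second kind}
\begin{gather*}
\sharp T'_0,\qquad Z_j\;\;(0\leq j<p),\\
H'_y\sharp T'_y\;\;(0\leq y<p^2),\qquad H'_y\flat T'_{y+1}\;\;(0\leq y<p^2-1).
\end{gather*}

The number of code words is $pq+2p^2+3p+2\leq 5pq$. Let us estimate their lengths in units of $|z|$. The two {\it starting words} $\sharp T_0$, $\sharp T'_0$ have length at most $1$. The words $F_i$, $G_i$, $Z_j$, $V$ have lengths at most $Q$, $Q+1$, $Q$, $KQ+pq$, respectively. The remaining words have length at most $2q+1$ if they are of the first kind, and at most $2pq$ if they are of the second kind. Since $q\leq p^2$ and $2\leq p\leq K$, the sum of all these lengths is at most
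$$
2+p(3Q+1)+KQ+pq+pq(2q+1)+4p^3q\leq KQ+10pQ\leq 11KQ.
$$
As $|z|=4p+6\leq 7p$, the total length of $C$ is at most $77Kp^3q$.

Put $M:=(K+1)Q+pq+1$. For $x=iq+g$, $x'=i'q+g'$, $y=jp+h$, $y'=jp+h'$ (with the same $j$) and $k\geq 0$, the definitions give
\begin{align}
T_xF_iVG_{i'}H_{x'}&=z^{M+(g-g')+pq(i-i')},\label{e1}\\
T'_yZ_j^kH'_{y'}&=z^{M+q(h-h')+p^2q(k-K-1)}.\label{e2}
\end{align}
Comparing the exponents successively modulo $q$, $pq$ and $p^2q$, we see that
\begin{equation}\label{e3}
\mbox{the words (\ref{e1}), (\ref{e2}) are equal}\iff x'=x,\;\;y'=y,\;\;k=K+1.
\end{equation}
In this case both words are equal to $z^M$.

\subsection{The delay of the code}

As written above, every code word ends with some $\lambda_k$, and we call this $k$ its {\it final phase}. Every code word other than the starting words begins with some $\rho_k$, and we call this $k$ its {\it initial phase}. The phases are smaller than $P$ for the words of the first kind and greater than $P$ for the words of the second kind. By a {\it run} we mean a maximal factor consisting of equal letters. The following properties are read off from the definitions.
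\begin{itemize}
\item[(a)] A code word with the initial phase $k$ begins with $0^{P-k}1$ if $k<P$, and with $1^{2P-k}0$ if $k>P$.
\item[(b)] The last run of a code word with the final phase $k$ is $0^k$ if $k<P$, and it is $1^{k-P}$ if $k>P$. This run is not the whole word.
\item[(c)] Every run of $1$'s in a word of the first kind, and every run of $0$'s in a word of the second kind, has length $P$ and is neither the first nor the last run of this word.
\end{itemize}

We first find the pairs of code words in which one word is a prefix of the other. Only the starting words begin with a marker, and by (a), any other such pair has a common initial phase. The initial phases $\alpha_i$ and $P-2$ occur once each. Every word with the initial phase $\beta_i$ contains exactly one marker, and its position is different in different words. Among the words with the initial phase $\gamma_j$, those containing a marker differ in its position or in the marker itself, whereas $Z_j$ contains no marker and is longer than every $H'_y$. So the only possible pairs are $\{G_i,G_{i'}\}$ and $\{\sharp T_0,\sharp T'_0\}$.

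Suppose that an infinite word $w$ has two factorizations with different first factors. Assume first that these factors are $G_i$ and $G_{i'}$, where $i>i'$. Since $pq\geq q+2$, the word $G_{i'}$ begins with $G_i\rho_{\beta_i}z^{q+1}$. By (a), the factor following $G_i$ has the initial phase $\beta_i$. Hence it begins with $\rho_{\beta_i}z^{q-g}$, for some $0\leq g<q$, followed by a marker. This is a contradiction.

So we can assume that the first factorization begins with $\sharp T_0$ and the second with $\sharp T'_0$. We claim that in both factorizations the final phase of each factor is the initial phase of the next one. If not, let $t>0$ be the smallest cut at which this fails in one of them. All factors which start before the cut $t$ are then of the first kind in the first factorization, and of the second kind in the second one. Suppose that the failure occurs in the first factorization, after a factor with the final phase $k<P$. The letter $w(t)=0$ also belongs to a factor of the second kind. By (c), it lies in a run of $w$ of length $P$, and by (b), exactly $P-k$ letters of this run come after it. Thus, by (a), the next factor has the initial phase $k$, contrary to our assumption. If the failure occurs in the second factorization, after a final phase $k>P$, then in the same way $w(t)=1$ is followed by exactly $2P-k$ further $1$'s of its run, and we again get a contradiction with (a). The claim follows.

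By the claim, a factor of the first factorization which ends with a marker and $T_x$ is followed by $F_i$, $V$, some $G_{i'}$, and a word which begins with some $H_{x'}$ and a marker, where $x=iq+g$ and $x'=i'q+g'$. So $w$ contains infinitely many markers, and the first factorization presents the segment between two consecutive markers in the form (\ref{e1}). The second factorization presents the same segment in the form (\ref{e2}). By (\ref{e3}), we have $x'=x$ and $y'=y$. If the segment is followed by $\sharp$, then the pair corresponding to the next segment is $(x+1,y)$. If it is followed by $\flat$, then $x=pq-1$ and the next pair is $(0,y+1)$. In both cases the number $x+pqy$ increases by $1$. Since this number is always smaller than $p^3q$, we have reached a contradiction. Hence $C$ has finite delay.

On the other hand, starting from $(x,y)=(0,0)$, the two factorizations can run in this way through all $p^3q$ pairs. Indeed, by (\ref{e3}), the word
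$$
\sharp\,z^M\,\sigma_1\,z^M\,\sigma_2\,z^M\ldots\sigma_{p^3q-1}\,z^M,
$$
where $\sigma_k=\flat$ for $pq\mid k$ and $\sigma_k=\sharp$ otherwise, is ambiguous. Its length exceeds $p^3q\cdot KQ\cdot 4p=4Kp^6q^2$.

Finally, we replace the four letters with $00$, $01$, $10$, $11$. This substitution is injective on infinite words, so the delay remains finite. It maps ambiguous words to ambiguous words and doubles all lengths. This proves Lemma~\ref{l3}.

\section{The proofs of the theorems}

We begin with the upper bound.

{\renewcommand{\thetheorem}{\ref{t1}}
\begin{theorem}
Let $L$ be a sequence of $m\geq 2$ natural numbers with the sum $S$. Then for every $n\geq 2$ and every $C\in FD_n(L)$ we have
$$
d(C)\leq 34\,\Phi(m,S).
$$
\end{theorem}
\addtocounter{theorem}{-1}}
\begin{proof}
We apply the notation of Section~\ref{s2} to an ambiguous word $u$ of length $d(C)-1$. We can assume that $|u|\geq S$. By the period $\pi(B)$ and the root of a block $B$ we mean the smallest period and the root of its label.

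The first blocks of the two sides are complete and have different lengths. Let $B_1=[s_1,e_1]$ be the longer one. If $B_k=[s_k,e_k]$ is complete, let $B_{k+1}=[s_{k+1},e_{k+1}]$ be the opposite block containing $e_k$ in its interior. Let $B_T$ be the last complete block obtained in this way. We call $B_1,\ldots,B_T$ the {\it leading blocks}. They cover the positions $1,\ldots,e_T$, and
\begin{equation}\label{e4}
d(C)=|u|+1\leq e_{T+1}\leq e_T+S.
\end{equation}
Every leading block $B_k$ has an opposite cut in its interior, namely the end of the shorter first block if $k=1$, and $e_{k-1}$ if $k>1$. The last such cut is $s_{k+1}$, so that
$$
s_k<s_{k+1}<e_k<e_{k+1}.
$$
For $1\leq k<T$, the overlap $x_k:=u[s_{k+1},e_k]$ is the remainder at $s_{k+1}$. By Lemma~\ref{l1}, the words $x_k$ are pairwise different.

We say that an index $1\leq k<T$ is a {\it break} if
$$
|x_k|<2\max\{\pi(B_k),\pi(B_{k+1})\}.
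$$
If $|x_k|<2\pi(B_k)$, then we charge the break to the label of $B_k$. In this case the opposite cut $s_{k+1}$ lies in the interior of the final part of $B_k$ of length $\min\{2\pi(B_k),|B_k|\}$. Otherwise we charge the break to the label of $B_{k+1}$. Then the opposite cut $e_k$ lies in the interior of the initial part of $B_{k+1}$ of length $\min\{2\pi(B_{k+1}),|B_{k+1}|\}$. Applying Lemma~\ref{l2}(ii) to both ends of a code word, we see that
\begin{equation}\label{e5}
\mbox{at most $10\mu$ breaks are charged to each code word.}
\end{equation}

The breaks divide the sequence $B_1,\ldots,B_T$ into {\it chains}, that is, maximal subsequences $B_k,B_{k+1},\ldots,B_l$ such that none of the indices $k,\ldots,l-1$ is a break. If $i$ is not a break, then by (P1) both $B_i$ and $B_{i+1}$ have the same root as $x_i$. So all blocks of a chain have a common root. For the root $R$ of a code word, let $N_R$ be the number of chains with the root $R$, and let $S_R$ be the total length of the code words with the root $R$. Obviously, $\sum_RS_R=S$.

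Let $\pi:=|R|$. With at most one exception, a chain with the root $R$ ends with a block $B_k$ such that $k$ is a break. Take a real number $\tau>0$. Since the words $x_k$ are pairwise different, (P3) shows that at most $\pi\tau$ of these breaks satisfy $|x_k|\leq\tau$. Each of the others is charged to a code word longer than $\tau$, and there are at most $S/\tau$ such words. Thus (\ref{e5}) gives $N_R\leq 1+\pi\tau+10\mu S/\tau$. We choose $\tau=\sqrt{10\mu S/\pi}$. Since the number of all breaks is at most $10\mu m$, we obtain
\begin{equation}\label{e6}
N_R\leq 1+\min\left\{10\mu m,\;2\sqrt{10\mu S\pi}\right\}.
\end{equation}

Before estimating the length of a chain, we set aside some positions. A position is {\it exceptional} if it is covered by a complete block $B$ and by an opposite block $E$ such that
$$
|E|<2\pi(B)\leq|B|.
$$
Fix a code word $v$ with $|v|\geq 2\pi(v)$, a number $1\leq t\leq|v|$, and an interval $J\subseteq[0,|v|]$ of length $2\pi(v)$ covering $t$. Suppose that $B=[s,s+|v|]$ is labelled by $v$, and that $B$ and $E$ as above cover the position $s+t$. Since $|E|<|J|$, one of the ends of $E$ lies in the interior of $s+J$. By Lemma~\ref{l2}(ii), this happens for at most $5\mu$ blocks $B$. There are at most $S$ pairs $(v,t)$, and hence at most $5\mu S$ exceptional positions.

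\begin{lemma}\label{l4}
A chain with the root $R$ covers at most $3S_R$ non-exceptional positions.
\end{lemma}
\begin{proof}[of Lemma~\ref{l4}]
Let $B_k,\ldots,B_l$ be the chain, and put $U:=[s_k,e_l]$ and $\pi:=|R|$. The claim is obvious for $k=l$, so let $k<l$. The blocks of the chain have the period $\pi$, and consecutive ones overlap in at least $2\pi$ letters. Hence each of them has length at least $2\pi$, and the word $u[U]$ has the smallest period $\pi$ and the root $R$. Let $w$ be the infinite word obtained from $u[0,e_l]$ by continuing its suffix $u[U]$ with the period $\pi$.

Let us call a block {\it long} if it is contained in $U$ and has length at least $2\pi$. By (P1), every long block has the root $R$. Suppose that one side has two long blocks with the same label and with the left ends $s<s'$. By (P2), we have $\pi\mid s'-s$, and so
$$
w=u[0,s]\,(u[s,s'])^\omega.
$$
This gives a factorization of $w$ into code words which begins with the first factor of that side. Since $C$ has finite delay, this cannot happen on both sides. So we can fix a side whose long blocks have pairwise different labels. These blocks cover at most $S_R$ positions.

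Let $E$ be a block of the same side which covers a position of $U$ and is not long. In particular, $E$ does not belong to the chain. The first position of $E\cap U$ is therefore covered by an opposite block $B_i$ with $k\leq i\leq l$. We have $E\cap U\subseteq B_i$, since otherwise $i<l$ and $e_i$ lies in the interior of $E$, which means that $E=B_{i+1}$. If $E\subseteq U$, then $|E|<2\pi\leq|B_i|$, and all positions covered by $E$ are exceptional. There are at most two such blocks $E$ not contained in $U$, and each of them covers at most $|B_i|\leq S_R$ positions of $U$. This proves the lemma.\qed
\end{proof}

Let $W_R$ be the number of non-exceptional positions covered by the leading blocks with the root $R$. By (\ref{e4}), we have
\begin{equation}\label{e7}
d(C)\leq S+5\mu S+\sum_RW_R.
\end{equation}
We have two estimates for $W_R$, in which again $\pi=|R|$:
\begin{equation}\label{e8}
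W_R\leq 3N_RS_R,\qquad W_R\leq(S/\pi+3\mu)S_R.
\end{equation}
The first one follows from Lemma~\ref{l4}. The second one follows from Lemma~\ref{l2}(i) with $J=[0,|v|]$, which bounds the number of leading blocks labelled by $v$.

By (\ref{e6}) and the first estimate, $W_R\leq(3+30m^2)S_R$. Since $m\geq 2$, the inequality (\ref{e7}) gives
$$
d(C)\leq(30m^2+5m+4)S\leq 34m^2S.
$$

Now put $\theta:=(\mu S^2)^{1/3}$, so that $1\leq\mu\leq\theta$. If $\pi\geq S/\theta$, then the second estimate in (\ref{e8}) gives $W_R\leq 4\theta S_R$. If $\pi<S/\theta$, then $\mu S\pi<\theta^2$, and the first estimate together with (\ref{e6}) gives
$$
W_R\leq(3+6\sqrt{10}\,\theta)S_R\leq 22\,\theta S_R.
$$
Hence, by (\ref{e7}), we obtain
$$
d(C)\leq 28\,\theta S=28\min\{m^{1/3}S^{5/3},\;S^{11/6}\},
$$
and Theorem~\ref{t1} follows.\qed
\end{proof}

{\renewcommand{\thetheorem}{\ref{t2}}
\begin{theorem}
There is an absolute constant $c_0>0$ such that for all integers $n\geq 2$ and $S\geq m\geq 2$ there exist a sequence $L$, with at most $m$ elements and with the sum at most $S$, and a code $C\in FD_n(L)$ satisfying
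$$
d(C)\geq c_0\,\Phi(m,S).
$$
\end{theorem}
\addtocounter{theorem}{-1}}
\begin{proof}
Enlarging the alphabet does not change the delay, so it suffices to find a binary code. Put
$$
m':=m/5,\qquad S':=S/154,\qquad \mu':=\min\{m',\sqrt{S'}\}.
$$
If $\mu'<8$, then $m<40$ or $m\leq S<64\cdot 154$. In both cases $m<10^4$, and hence $\Phi(m,S)\leq 10^8S$. We can then take the code from Example~\ref{ex}, whose delay is $S-1\geq S/2$.

Let $\mu'\geq 8$. We define the real numbers
$$
p_0:=\min\left\{(\mu')^{1/2},\;(S'/\mu')^{1/3}\right\},\qquad q_0:=\mu'/p_0.
$$
Since $S'\geq(\mu')^2$, we have $p_0^2\leq\mu'\leq p_0^3$, and so $2\leq p_0\leq q_0\leq p_0^2$. Moreover, $p_0q_0\leq m'$, $p_0^4q_0\leq S'$ and
$$
p_0^3q_0=\min\left\{(\mu')^2,\;(\mu')^{1/3}(S')^{2/3}\right\}=\frac{\Phi(m',S')}{S'}.
$$
Now we take
$$
p:=\lfloor p_0\rfloor,\qquad q:=\min\{\lfloor q_0\rfloor,p^2\},\qquad K:=\left\lfloor\frac{S'}{p^3q}\right\rfloor.
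$$
Then $2\leq p\leq q\leq p^2$, and $K\geq p$ because $p^4q\leq S'$. We also have $p\geq p_0/2$, $q\geq q_0/4$ and $K\geq S'/(2p^3q)$. The code $C$ given by Lemma~\ref{l3} has finite delay, at most $5pq\leq m$ code words, and total length at most $154Kp^3q\leq S$. Its delay satisfies
$$
d(C)>8Kp^6q^2\geq 4S'p^3q\geq\frac{S'p_0^3q_0}{8}=\frac{\Phi(m',S')}{8}\geq\frac{\Phi(m,S)}{8\cdot 5^2\cdot 154^2},
$$
as required.\qed
\end{proof}

\end{document}
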